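\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact minimax constants for computing\\ $\ell_1$-based kernel sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based sensitivity indices identify the inputs that govern a given behavior of a model, and their cost is measured in model runs. We determine the best accuracy that $N$ runs allow for the $\ell_1$-based indices, including the leading constant. For models with values in $[-1,1]^n$, the minimax mean squared error of the non-normalized first-order index is asymptotic to $n^2(2\pi e)^{-1/2}\log N/N$. For the total index it is $4/27$ times this quantity. The lower bounds hold for every adaptive design. The estimators that attain them need no smoothness or margin condition, and they admit a Gaussian approximation that is uniform in the model. The constant comes from a sharp inequality for Brownian stopping times. For single response models, the same rate is obtained for every convex kernel with a Lipschitz feature map.
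\end{abstract}

\section{Introduction}
Sensitivity analysis of a computer code is limited by the number of runs one can afford. Lamboni \cite{lam} describes a behavior of interest, such as a safe domain or a cluster of outputs, by a weighted distribution of the inputs, and measures the effects of the inputs by applying a kernel to sensitivity functionals (SFs). The $\ell_1$-based kernel has a special place in that work, since it is the one linked to the Morris screening measures.

Theorem 2 of \cite{lam} states that plug-in estimators, built on an outer sample of size $m$ and an inner sample of size $m_1$, are consistent and asymptotically normal at the rate $\sqrt m$. They take at least $mm_1$ runs. For the $\ell_1$-based kernel, the normal limit can fail unless $m=O(m_1)$ (see Section \ref{sec:test}). In terms of the total number $N$ of runs, the squared error is then of order $N^{-1/2}$ at best.

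Better rates follow from the literature on nested expectations. Multilevel Monte Carlo gives a mean squared error $O(\log^2N/N)$, and $O(1/N)$ under a margin condition \cite[Theorems 2 and 3]{gg}. That condition fails when an SF vanishes on part of the input domain. Adaptive sampling helps in such problems \cite{lv}. Two preprints of Dewasurendra, which we know only through the account in \cite[Section 1.1]{ng}, give matching upper and lower bounds for the absolute value and other convex functions with kinks. Nguyen \cite{ng} does the same for some differentiable convex functions. The order $\log N/N$ is therefore not claimed as new here. To our knowledge, however, these results hold only up to constant factors, so they do not identify an optimal asymptotic variance.

This paper finds the exact constants, $1/\sqrt{2\pi e}$ for the first-order index and $4/(27\sqrt{2\pi e})$ for the total index, and attains them with asymptotically Gaussian estimators. The estimators sample the model repeatedly at a fixed scenario, and abandon the scenario as soon as its $z$-score falls into $[-1,1]$. We prove that no design does better in the limit.

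Several tools come from earlier work. Randomized levels are from \cite{rg}, inverse sampling from \cite{hal}, and the early abandonment of uninformative scenarios from \cite{lv}. Multiscale alternatives, screening near a kink, random knots and the splitting of the likelihood used in Appendix \ref{app:low} appear in \cite{ng} (see its Lemma 2) and in the preprints discussed there. The critical role of the boundary $\pm\sqrt t$, and its study through the Ornstein--Uhlenbeck process, go back to \cite{bf,br}. The new ingredients are the sharp inequality of Lemma \ref{lem}, its attainment by that boundary, and the optimal allocation of runs across scales.

Section \ref{sec:def} recalls the indices. Section \ref{sec:scr} studies the screening of one scenario. Section \ref{sec:est} gives the estimators and the main theorem. Section \ref{sec:test} treats an analytical test case, and Section \ref{sec:con} concludes. Proofs are in the appendices.

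\section*{General notations}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and
\[
L:=\log N,\qquad \varphi_1:=\varphi(1)=\frac1{\sqrt{2\pi e}},\qquad \lambda:=\frac1{2\varphi_1}.
\]
The letter $C$ denotes absolute constants. The symbols $O$, $o$ and $o_P$ refer to $N\to\infty$. They are uniform in the model and in the law of the observations, but may depend on the number $n$ of outputs and on tuning parameters that are held fixed.

\section{Target outputs and their sensitivity indices}\label{sec:def}
Let the target inputs $\mathbf X^w\in\mathbb R^d$ have a density, let $u$ be a non-empty proper subset of $\{1,\dots,d\}$, and put $X:=\mathbf X^w_u$. Successive conditional quantiles give the dependency model $\mathbf X^w_{\sim u}=r(X,U)$, where $U$ is uniform on $(0,1)^{d-|u|}$ and independent of $X$ \cite[Section 3.1]{lam}. We make two assumptions.

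\medskip
(A1): the law of $\mathbf X^w$ is given, so that drawing $X$ and evaluating $r$ require no model run.

(A2): the model $f$ belongs to the class $\mathcal F$ of all measurable maps $\mathbb R^d\to[-1,1]^n$.
\medskip

With $g(X,U):=f(X,r(X,U))$, the centered output and the first-order and total SFs are
\[
f^c:=g-\E g,\qquad f^{fo}:=\E[g\mid X]-\E g,\qquad f^{tot}:=g-\E[g\mid U].
\]
To treat the two indices together, we set, for $l=1,\dots,n$,
\[
\begin{array}{llll}
\text{first-order index:}&\zeta:=f^{fo},&\sigma_l^2:=\V(g_l\mid X),&\gamma^2:=1;\\[2pt]
\text{total index:}&\zeta:=f^{tot},&\sigma_l^2:=\V(g_l\mid U),&\gamma^2:=4/27.
\end{array}
\]
The index associated with a kernel $k$ is $S^k:=\E k(\zeta,\zeta')/\E k(f^c,f^{c\prime})$, where primes denote independent copies. For the $\ell_1$-based kernel $k_1(y,y')=\|y\|_1\|y'\|_1$, the quantity tabulated in \cite{lam} is
\[
s:=\sqrt{S^{k_1}}=A/D,\qquad A:=\E\|\zeta\|_1,\qquad D:=\E\|f^c\|_1 .
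\]
We call $A$ the non-normalized index, and we put $s:=0$ if $D=0$. The triangle and Jensen inequalities give $0\le s\le2$. The difficulty of a given model will be measured by the noise on the region where the SF nearly vanishes:
\[
\Gamma(\delta):=\sum_{l=1}^n\E\big[\sigma_l\,\ind\{|\zeta_l|\le\delta\}\big].
\]

\begin{defi}
An estimator has budget $N$ if it evaluates $f$ at points chosen sequentially, using past values and independent randomness, and if its expected number of evaluations is at most $N$ for every $f\in\mathcal F$.
\end{defi}

\section{Screening one scenario}\label{sec:scr}
\subsection{The square-root boundary}
Under $\PP_y$, let $B$ be a Brownian motion with drift $y$, started at $0$. Define
\[
\tau:=\inf\{t\ge1:B_t^2\le t\},\qquad q(y):=\PP_y(\tau=\infty),\qquad c_0:=\frac{\varphi_1^2}{\varphi_1+\Phi(-1)}.
\]

\begin{lemma}\label{lem}
(i) We have $t\,\PP_0(\tau>t)\to c_0$ as $t\to\infty$, and $q(y)/y^2\to\lambda c_0$ as $y\to0$. Moreover, $\inf_{|y|\ge y_0}q(y)>0$ for each $y_0>0$.

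(ii) For each $\eps>0$ there is a $K$ such that every stopping time $\rho$ satisfies
\[
\int_{\mathbb R}\PP_y\big(\rho>K^2/y^2\big)\,\frac{dy}{|y|^3}\le(\lambda+\eps)\,\E_0\rho .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:lem}.\end{proof}

Part (ii) bounds the chance of retaining non-zero drifts by the time spent on the zero drift. By (i), the times $\tau\wedge R$ with $R\to\infty$ show that $\lambda$ cannot be lowered.

\subsection{Estimating an absolute mean}\label{sec:one}
Fix $\eps\in(0,1/2]$. Suppose that we can draw i.i.d.\ observations in $[-1,1]$ with unknown mean $\mu$ and unknown standard deviation $\sigma\ge\eps$. For integers $b$ and $R$ that depend only on $\eps$, put
\[
h:=\lceil\log L\rceil,\qquad t_j:=R^j\lceil L^{1/4}\rceil,\qquad J:=\max\{j:t_j\le N\}.
\]
Every operation below uses fresh observations. Let $\hat\sigma$ be the empirical standard deviation of $t_0$ observations, projected onto $[\eps,1]$.

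\emph{Sign test $\xi_j$.} Draw blocks of $bt_j$ observations, and let $V_i$ be the sum of the first $i$ blocks divided by $\sqrt{bt_j}$. Stop at the first $i$ such that $|V_i|\le3i$ or $|V_i|>3h$. Return $0$ in the first case and $\sgn V_i$ in the second. At most $h$ blocks are used.

\emph{Screening at level $j\ge1$.} Put $t=t_{j-1}$. With probability $1/R$, succeed without sampling. Otherwise observe the partial sums $\Sigma_i$. Fail at time $t$ if $|\Sigma_t|>h\sqrt t$, and fail at the first $i\in[t,Rt]$ such that $\Sigma_i^2\le i\hat\sigma^2$. Succeed if neither happens.

\emph{Correction $Y_j$.} Activate each level $j\in\{1,\dots,J\}$ independently, with probability
\[
p_j:=\frac{\beta_j}{t_{j-1}},\qquad \beta_j:=\frac{\hat\sigma}{c_0\sqrt{2\lambda(J+1-j)\log R}} .
\]
At an activated level, run one screening. If it succeeds, compute $\Delta_j:=(\xi_j-\xi_{j-1})\bar Z_j$ from two new sign tests and the mean $\bar Z_j$ of $b^2t_j$ observations. If $\Delta_j\ne0$, repeat the screening until $b$ further successes occur, let $G_j$ be the number of these trials divided by $b$, and put $Y_j:=\Delta_jG_j/p_j$. In all other cases put $Y_j:=0$.

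Finally, let $Y_0$ be $\xi_0$ times one observation, let $Y:=\sum_{j=0}^JY_j$, and let $T$ be the total number of observations used.

\begin{prop}\label{prop}
The integers $b$ and $R$ can be chosen so that, for $N$ large and uniformly in the law of the observations,
\begin{gather}
\E Y=|\mu|+O(N^{-1/2}),\label{p1}\\
\E Y^2+\E T\le2\sqrt{\varphi_1L}\,\big(\sigma\,\ind\{|\mu|\le L^{-1/9}\}+C\eps\big),\label{p2}\\
\E Y^4=O(N),\qquad \E T^2=O(Nh^2).\label{p3}
\end{gather}
\end{prop}
\begin{proof}See Appendix \ref{app:prop}.\end{proof}

\section{Computing the indices at minimal cost}\label{sec:est}
Put $N_0:=\lceil NL^{-3/4}\rceil$. Let $\bar g$ be the mean of $N_0$ independent runs, and let $\hat D$ be the mean of $\|g-\bar g\|_1$ over $N_0$ further runs.

A \emph{scenario} is a draw of $(X,U,l)$, with $l$ uniform on $\{1,\dots,n\}$. An observation at this scenario is
\begin{equation}\label{obs}
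\tfrac14\{g_l(X,U')-\bar g_l\}\pm\eps\quad\text{(first-order)},\qquad
\tfrac14\{g_l(X,U)-g_l(X',U)\}\pm\eps\quad\text{(total)},
\end{equation}
where $X'$, $U'$ and the fair sign are drawn anew each time. The added sign ensures that $\sigma\ge\eps$.

Apply Section \ref{sec:one} to $N_0$ pilot scenarios, and let $\hat c$ be their average number of runs. Then apply it to
\[
M:=\big\lceil(1-\eps)N/(\hat c+\eps\sqrt L)\big\rceil
\]
new scenarios, and let $\bar Y$ and $\hat V$ be the empirical mean and variance of the $M$ outputs. Put
\[
\hat A:=4n\bar Y,\qquad \hat v:=16n^2N\hat V/(LM).
\]
The estimator $\hat s$ is the projection of $\hat A/\hat D$ onto $[-1,3]$, with $\hat s:=0$ if $\hat D=0$.

\begin{theorem}\label{thm}
Assume (A1)--(A2), and consider the first-order index ($\gamma^2=1$) or the total index ($\gamma^2=4/27$).

(i) With the infimum taken over all estimators $\tilde s$ with budget $N$,
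\[
\lim_{N\to\infty}\ \frac N{\log N}\ \inf_{\tilde s}\ \sup_{f\in\mathcal F}\ D^2\,\E(\tilde s-s)^2=\frac{\gamma^2n^2}{\sqrt{2\pi e}} .
\]
The same limit holds for the minimax mean squared error of $A$.

(ii) If $\eps=\eps_N\to0$ slowly enough, then $\hat s$ has budget $N$ for large $N$ and attains this limit. More precisely, uniformly over $\mathcal F$,
\[
\frac N{\log N}\,D^2\,\E(\hat s-s)^2\le\frac{\Gamma(L^{-1/10})^2}{\sqrt{2\pi e}}+o(1),\qquad \Gamma(L^{-1/10})\le\gamma n+o(1).
\]

(iii) On an extended probability space there are variables $\mathcal N_N\sim\mathcal N(0,1)$ such that, for each $D_0>0$ and uniformly over $\{f\in\mathcal F:D\ge D_0\}$,
\[
\sqrt{\frac N{\log N}}\,D\,(\hat s-s)=\sqrt{\hat v}\,\mathcal N_N+o_P(1),\qquad \hat v\le\frac{\Gamma(L^{-1/10})^2}{\sqrt{2\pi e}}+o_P(1).
\]
\end{theorem}
\begin{proof}See Appendices \ref{app:up} and \ref{app:low}.\end{proof}

The constants depend neither on $d$ nor on the target distribution. By (iii), the studentized error tends to $\mathcal N(0,1)$ along every sequence of models for which $D$ and $\hat v$ stay away from zero. The variance $\hat v$ may also tend to zero, as it does for a fixed model with $\Gamma(0)=0$. In all cases the interval
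\[
\hat s\pm\Phi^{-1}(1-\alpha/2)\,\frac{\gamma n}{\hat D}\sqrt{\frac{\varphi_1\log N}N}
\]
has asymptotic coverage at least $1-\alpha$, uniformly over $\{D\ge D_0\}$.

The upper bound extends to other kernels of \cite{lam}. Since $S^k$ does not change when $k$ is rescaled, the last condition below only says that the feature map is Lipschitz.

\begin{coro}\label{cor}
Assume (A1)--(A2) with $n=1$. Let $k$ be a symmetric positive definite kernel on $[-2,2]$, convex in each argument, with $k(0,\cdot)=0$ and
\[
k(y,y)-2k(y,y')+k(y',y')\le(y-y')^2 .
\]
Put $D_k^2:=\E k(f^c,f^{c\prime})$ and fix $D_0>0$. For both indices there are statistics $\hat S$ and $\hat v_k$, with budget $N$, such that uniformly over $\{D_k\ge D_0\}$
\[
\frac NL\,D_k^2\,\E(\hat S-S^k)^2\le\frac{4S^k}{\sqrt{2\pi e}}+o(1),\qquad
\sqrt{\frac NL}\,(\hat S-S^k)=\sqrt{\hat v_k}\,\mathcal N_N+o_P(1).
\]
\end{coro}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

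\section{Test case: a switching function ($d=3$, $n=1$)}\label{sec:test}
Take independent inputs, uniform on $(-1,1)$, with a constant weight and $u=\{1,2\}$. Let $f(x)=\sgn x_1$ if $x_2>0$, and $f(x)=\sgn(x_1x_3)$ otherwise. Then $f^{fo}=\sgn(X_1)\ind\{X_2>0\}$. For the first-order index we have $D=1$, $s=1/2$ and $\Gamma(\delta)=1/2$ when $\delta<1$. The margin condition fails, and Theorem \ref{thm} gives
\[
\E(\hat s-s)^2\le(\varphi_1/4+o(1))\log N/N.
\]

Now consider the plug-in estimator $\tilde S$ of $S^{k_1}=1/4$ in \cite[Theorem 2]{lam}. Let $\bar a$ be the mean of $\sgn X_3$ over its inner sample, of size $m_1$. Given that sample, the estimated SF is $\sgn(X_1)(\ind\{X_2>0\}+\bar a\,\ind\{X_2\le0\})$ minus a constant. By symmetry, its mean absolute value is at least $(1+|\bar a|)/2$. The denominator of $\tilde S$ is an average of at least $m$ bounded terms with conditional mean $1$. Hence
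\[
\tilde S-1/4\ge|\bar a|/2-O_P(m^{-1/2}).
\]
Since $\sqrt{m_1}\,\bar a$ is asymptotically standard normal, $\sqrt m(\tilde S-1/4)$ diverges in probability when $m_1\to\infty$ and $m_1/m\to0$. The normal limit thus requires $m=O(m_1)$, that is, a number of runs of order at least $m^2$.

\section{Conclusion}\label{sec:con}
We have obtained the exact asymptotic minimax risk of both $\ell_1$-based indices, together with estimators that attain it and uniformly valid confidence intervals. The results concern bounded outputs and the expected number of runs. For other kernels we prove only an upper bound. The tuning constants in the proofs are very large, so we claim no gain at moderate budgets. Tuning the square-root rule for such budgets remains to be done.

\appendix
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Let $\Lambda_y(t):=\exp(yB_t-y^2t/2)$ be the likelihood ratio of $\PP_y$ to $\PP_0$ at time $t$, and let $z_t:=B_t/\sqrt t$, with $z_0:=0$.

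(i) Under $\PP_0$, the process $\vartheta\mapsto z_{\exp\vartheta}$ is a stationary Ornstein--Uhlenbeck process, reversible for $\varphi$. Let $P_\vartheta$ be its semigroup on $(1,\infty)$, killed at $1$, and let $H_2(z):=z^2-1$. Optional stopping of $B_t^2-t$ gives $e^\vartheta P_\vartheta H_2=H_2$. Hence $\psi\mapsto e^\vartheta P_\vartheta(H_2\psi)/H_2$ is a Markov semigroup, self-adjoint in $L^2(H_2^2\varphi)$. Its transition densities are positive, so its invariant functions are constant. By the spectral theorem it converges strongly to the projection onto the constants. Applied to $1/H_2\in L^2(H_2^2\varphi)$, this gives
\[
e^\vartheta\,\PP_0(\tau>e^\vartheta)=2e^\vartheta\int_1^\infty(P_\vartheta1)\varphi\ \longrightarrow\
\frac{2\big(\int_1^\infty H_2\varphi\big)^2}{\int_1^\infty H_2^2\varphi}
=\frac{2\varphi_1^2}{2(\varphi_1+\Phi(-1))}=c_0 .
\]
In particular $\PP_0(\tau>t)\le C/t$.

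A change of measure and symmetry give $q(y)=\E_0[1-\cosh(yB_\tau)e^{-y^2\tau/2}]$. The contribution of $\{\tau=1\}$, divided by $y^2$, tends to $\frac12\E_0(1-B_1^2)_+=\varphi_1$. On $\{\tau>1\}$ we have $|B_\tau|=\sqrt\tau$. With $\chi(v):=1-\cosh(v)e^{-v^2/2}$, the contribution of this event, divided by $y^2$, is
\[
y^{-2}\int_0^\infty\chi'(v)\,\PP_0\big(\tau>1\vee(v/y)^2\big)\,dv\ \longrightarrow\ c_0\int_0^\infty\frac{\chi'(v)}{v^2}\,dv
\]
by dominated convergence. Since $\chi'(v)/v^2=(\sinh v/v)'e^{-v^2/2}$, the last integral equals
\[
-1+\int_0^\infty\sinh(v)e^{-v^2/2}dv=-1+\lambda(1-2\Phi(-1))=\lambda-\varphi_1/c_0 .
\]
The two limits add up to $\lambda c_0$. For $|y|\ge y_0$, we have $q(y)\ge\PP_0(B_t+y_0t>\sqrt t\text{ for all }t\ge1)>0$.

(ii) Let $\omega$ be the even $C^1$ function that vanishes on $[-1,1]$ and satisfies
\[
\omega(z)=\lambda(z-1)^2+\frac12\int_1^z\frac{(z-v)^2}{\varphi(v)}\,dv,\qquad z>1.
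\]
For $z>1$ we have $\omega'''=1/\varphi$. The function $Q:=\omega''-z\omega'+2\omega$ therefore satisfies
\[
Q''=\omega^{(4)}-z\omega'''=0,\qquad Q'(1+)=1/\varphi_1-2\lambda=0,\qquad Q(1+)=2\lambda .
\]
So $Q=2\lambda$ on $\{|z|>1\}$. Since $\omega'$ is locally absolutely continuous, It\^o's formula applies. It shows that under $\PP_0$ the non-negative process $t\,\omega(z_t)$ has drift $\lambda\ind\{|z_t|>1\}\le\lambda$.

Three applications of l'H\^opital's rule give $\omega(z)\sim|z|^{-3}/\varphi(z)$ at infinity, so $\int\omega\varphi<\infty$. Let $\rho$ be a finite stopping time and $a>0$. Localization and Fatou's lemma bound the mean of $t\,\omega(z_t)$ at time $\rho\vee a$ by $a\int\omega\varphi+\lambda\E_0\rho$. Letting $a\downarrow0$ yields
\begin{equation}\label{pot}
\E_0[\rho\,\omega(z_\rho)]\le\lambda\,\E_0\rho .
\end{equation}

By monotone convergence it suffices to prove (ii) for bounded $\rho$. The substitution $v=y\sqrt\rho$ shows that its left side equals
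\[
\E_0\int_{y^2\rho>K^2}\Lambda_y(\rho)\frac{dy}{|y|^3}=\E_0[\rho\,\Omega_K(z_\rho)],\qquad
\Omega_K(z):=\frac1{\varphi(z)}\int_{|v|>K}\frac{\varphi(v-z)}{|v|^3}\,dv .
\]
We have $\Omega_1(z)\sim|z|^{-3}/\varphi(z)\sim\omega(z)$ at infinity, and $\Omega_K\downarrow0$ uniformly on compact sets as $K\to\infty$. So for any $\eps'>0$ and $K$ large, $\Omega_K\le(1+\eps')\omega+\eps'$ on $\mathbb R$. The claim follows from \eqref{pot}.

\section{Proof of Proposition \ref{prop}}\label{app:prop}
By Lemma \ref{lem}(i) there is a $K_\eps\ge1$ such that
\begin{equation}\label{qlow}
\lambda c_0y^2/q(y)\le1+\eps+K_\eps y^2\qquad(y\ne0).
\end{equation}
Take $b\ge K_\eps/\eps^3$. Then take $R\ge8$ so large that
\begin{equation}\label{R}
\E_0(\tau\wedge R)\le(1+\eps)c_0\log R,\qquad b^2\le\eps\log R,\qquad \sum_{i\ge2}R^ie^{-R^{i-1}/8}\le\eps^2 .
\end{equation}
By symmetry assume $\mu\ge0$. Put $x_j:=\mu\sqrt{bt_j}$, so that $x_j=\sqrt R\,x_{j-1}$, and put $\kappa:=2\sqrt{\varphi_1\log R}$. Let $J_1$ be the number of levels $j\in\{1,\dots,J\}$ with $x_j>1$. These are the levels with $J+1-j\le J_1$. Note that $J\log R\le L$. We work conditionally on $\hat\sigma$, which makes the levels independent.

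\emph{Sign tests.} Hoeffding's maximal inequality gives $\PP(\max_{i\le i_0}\pm(V_i-ix_j)\ge a)\le e^{-a^2/(2i_0)}$. It has three consequences.
\begin{itemize}
\item We have $\PP(\xi_j=-1)\le L^{-2}$. If $x_j\le1$, then also $\PP(\xi_j=1)\le e^{-2h}\le L^{-2}$.
\item We have $\PP(\xi_j\ne1)\le Ce^{-x_j^2/8}$. Indeed, $\xi_j\ne1$ forces $V_i\le3i$ for some $i$, which has probability at most $\sum_{i\ge1}e^{-ix_j^2/8}$ when $x_j\ge6$.
\item The mean number of blocks is at most $1+\sum_{i\ge1}2e^{-2i}\le2$ if $x_j\le1$, and at most $1+he^{-9h^2/2}\le2$ if $x_j\ge6h$.
\end{itemize}
Hence $e_j:=\E(\xi_j-\xi_{j-1})^2$ satisfies
\begin{equation}\label{ej}
e_j\le Ce^{-x_{j-1}^2/8}\ \text{ for all }j,\qquad e_j\le CL^{-2}\ \text{ if }x_j\le1 .
\end{equation}

\emph{Bias.} Let $q_j\ge1/R$ be the probability that a screening at level $j$ succeeds. The negative binomial law gives $\E G_j=1/q_j$, $\E G_j^2\le(1+1/b)/q_j^2$ and $\E G_j^4=O(1)$. Thus $\E Y_j=\mu(\E\xi_j-\E\xi_{j-1})$, and $\E Y=\mu\E\xi_J$. The bias is at most $C\mu e^{-x_J^2/8}=O(t_J^{-1/2})$, which proves \eqref{p1}.

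\emph{Screening.} Suppose, until further notice, that $|\hat\sigma-\sigma|\le1/h$. Put $t=t_{j-1}$ and $y_j:=\mu\sqrt t/\sigma=x_{j-1}/(\sigma\sqrt b)$. Take any sequence of laws, levels and values of $\hat\sigma$ along which $y_j\to y<\infty$. By Donsker's theorem for triangular arrays, $(\Sigma_{\lfloor vt\rfloor}/(\hat\sigma\sqrt t))_{v\le R}$ converges in law to $B$ under $\PP_y$.

Almost surely $\tau\ne R$, and the limit path enters $\{B_v^2<v\}$ immediately after $\tau$ when $\tau$ is finite. The cut at $h\sqrt t$ has vanishing probability. So the sampled part of the screening succeeds with limiting probability $\PP_y(\tau>R)$, which is continuous in $y$ and at least $q(y)$. Its mean length divided by $t$ tends to $\E_y(\tau\wedge R)$. Write $m_j$ for the mean length of a screening. Arguing along subsequences, we obtain the uniform bounds
\begin{align}
q_j&\ge(1-o(1))\,q(y_j)&&\text{if }1<x_j\le R,\label{d1}\\
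q_j&\le C/R,\quad m_j\le(1+2\eps)\,c_0\,t_{j-1}\log R&&\text{if }x_j\le1/h.\label{d2}
\end{align}
For \eqref{d1} we used that $y_j$ stays in a compact subset of $(0,\infty)$.

\emph{Second moment.} By independence and $q_j\ge1/R$,
\begin{equation}\label{m2}
\E Y_j^2\le\Big(1+\frac1b\Big)\frac{e_j\{\mu^2+1/(b^2t_j)\}}{p_jq_j}
\le\frac{e_j(x_j^2+1)}{\beta_j}\le\frac{C\sqrt L}\eps\,e_j(x_j^2+1).
\end{equation}
By \eqref{ej} and \eqref{R}, the levels with $x_j\le1$ contribute $o(1)$ in total, and those with $x_j>R$ contribute at most $C\eps\sqrt L$.

At most two levels have $1<x_j\le R$. We claim that the sum of their $e_j$ is at most $1+C\eps$. With $a_j:=\PP(\xi_j=1)$, we have
\[
e_j\le a_j(1-a_{j-1})+a_{j-1}(1-a_j)+8L^{-2},
\]
which settles the case of one level. If there are two levels, $j$ and $j+1$, then $x_{j-1}\le1$ and $x_{j+1}^2>R$. Therefore
\[
e_j+e_{j+1}\le a_j+(1-a_j)+Ce^{-R/8}+o(1),
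\]
as claimed.

At these levels $1/(b^2t_j)\le\mu^2/b$ and $\sigma^2/(\lambda c_0\beta_j)\le(1+o(1))\sigma\kappa\sqrt{J_1}$. The first inequality in \eqref{m2}, with \eqref{d1} and \eqref{qlow}, gives
\[
\E Y_j^2\le(1+C\eps)\,e_j\frac{\sigma^2y_j^2}{\beta_jq(y_j)}
\le(1+C\eps)\,\sigma\kappa\sqrt{J_1}\;e_j(1+\eps+K_\eps y_j^2).
\]
By \eqref{ej}, $K_\eps e_jy_j^2\le CK_\eps/(\eps^2b)\le C\eps$. Since $\E Y^2\le2+\sum_{j\ge1}\E Y_j^2$, we conclude that
\begin{equation}\label{var}
\E Y^2\le\sigma\kappa\sqrt{J_1}+C\eps\sqrt L .
\end{equation}

\emph{Cost.} Call a level low if $x_j\le1/h$, and high if $x_j\ge h^2$. At a high level $\mu\sqrt{t_{j-1}}\ge2h$, so the cut acts with probability $1-o(1)$. This gives $m_j\le2t_{j-1}$ and $q_j\le2/R$.

At both low and high levels, $\Delta_j$ costs at most $5b^2t_j$ observations on average, and $\PP(\Delta_j\ne0)\le e_j=o(1)$. Computing $G_j$ costs at most $bRt_j$ on average. By \eqref{d2}, an activated low or high level therefore costs at most $m_j+Cb^2t_{j-1}$ on average. Moreover, by \eqref{R},
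\[
\beta_jc_0\log R=\frac{\hat\sigma\kappa}{2\sqrt{J+1-j}},\qquad
b^2\sum_j\beta_j\le\frac{Cb^2\sqrt L}{\log R}\le C\eps\sqrt L .
\]
There are $O(\log h)$ other levels, and each adds $O(p_jht_j)=O(h)$ to $\E T$. Computing $\hat\sigma$ and $Y_0$ costs $O(hL^{1/4})$. Low levels have $J+1-j>J_1$, so
\begin{equation}\label{cost}
\E T\le\sigma\kappa\sum_{i=J_1+1}^J\frac1{2\sqrt i}+C\eps\sqrt L
\le\sigma\kappa(\sqrt J-\sqrt{J_1})+C\eps\sqrt L .
\end{equation}

Adding \eqref{var} and \eqref{cost} cancels $J_1$, and $\kappa\sqrt J\le2\sqrt{\varphi_1L}$. If $\mu>L^{-1/9}$, then all levels have $x_j\ge h^2>R$, so the terms containing $\sigma$ are absent from both bounds.

It remains to consider the event $|\hat\sigma-\sigma|>1/h$, which has probability $o(1)$. On it, \eqref{m2} and \eqref{ej} still give $\E Y^2=O(\sqrt L)$. An activated low or high level still costs $O(t_j)$ on average, so $\E T=O(\sqrt L)$. This proves \eqref{p2}.

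\emph{Higher moments.} For any value of $\hat\sigma$, \eqref{ej} gives
\[
\E Y_j^4=O\big(p_j^{-3}e_j(x_j^4+1)t_j^{-2}\big)=O\big(t_j(J+1-j)^{3/2}\big),
\]
and these terms sum to $O(N)$. Since $|\E Y|\le1$, independence gives
\[
\E Y^4\le C\Big\{1+\Big(\sum_j\E Y_j^2\Big)^2+\sum_j\E Y_j^4\Big\}=O(N).
\]
Likewise $\E T^2\le(\E T)^2+O(h^2t_0^2)+\sum_jO(p_jh^2t_j^2)=O(Nh^2)$.

\section{Proof of Theorem \ref{thm}: upper bounds}\label{app:up}
Fix $\eps$ and write $\Gamma:=\Gamma(L^{-1/10})$. Given $\bar g$, let $c$ be the mean number of runs at a random scenario, and let $V$ be the variance of its output $Y$. The observations \eqref{obs} have standard deviation at most $\sigma_l/4+\eps$, and their mean satisfies $|4\mu-\zeta_l|\le\|\bar g-\E g\|_1$. Averaging \eqref{p2} over the scenario gives $c+V=O(\sqrt L)$ in all cases. On the event $\|\bar g-\E g\|_1\le L^{-1/9}$, which has probability $1-o(1)$, it gives
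\begin{equation}\label{cv}
c+V\le2\sqrt{\varphi_1L}\,\{\Gamma/(4n)+C\eps\}.
\end{equation}

\emph{Budget.} The pilot stages use $O(N_0\sqrt L)=o(N)$ runs on average. By \eqref{p3}, $\V(\hat c\mid\bar g)=O(L^{3/4}h^2)=o(L)$. So the bounded ratio $c/(\hat c+\eps\sqrt L)$ is at most $1+o_P(1)$. The main stage therefore uses $\E[Mc]\le(1-\eps+o(1))N$ runs on average.

\emph{Risk.} Given the pilot stages, the bias of $\hat A$ is at most $\|\bar g-\E g\|_1+O(N^{-1/2})$, by \eqref{p1}. Its mean square is $O(1/N_0)=o(L/N)$. The conditional variance of $\sqrt{N/L}\,\hat A$ is
\[
v:=\frac{16n^2NV}{LM}\le\frac{16n^2V(\hat c+\eps\sqrt L)}{(1-\eps)L}.
\]
Use $\E|\hat c-c|=o(\sqrt L)$, the inequality $V(c+\eps\sqrt L)\le(V+c+\eps\sqrt L)^2/4$, and \eqref{cv}. They show that $v\le\varphi_1\Gamma^2+Cn^2\eps$, up to a non-negative term of mean $o(1)$. Hence
\[
(N/L)\,\E(\hat A-A)^2\le\varphi_1\Gamma^2+Cn^2\eps+o(1).
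\]

\emph{Gaussian approximation.} With probability $1-o(1)$ we have $1/M=O(\sqrt L/N)$. Given the pilot stages, the centered version of $\sqrt{N/L}\,\hat A$ is then a sum of $M$ i.i.d.\ terms. By \eqref{p3}, their fourth moments add up to $O(N^3L^{-2}M^{-3})=O(L^{-1/2})$. Chebyshev's inequality gives $\hat v-v=o_P(1)$.

Let $\mathcal N_N$ be $\Phi^{-1}$ of the randomized conditional probability integral transform of $\hat A$. It is standard normal. For any $v_0>0$, Lyapunov's theorem applies uniformly on $\{v\ge v_0\}$, so on this event the centered sum equals $\sqrt v\,\mathcal N_N+o_P(1)$. On $\{v<v_0\}$, both the sum and $\sqrt v\,\mathcal N_N$ have conditional variance below $v_0$. As $v_0$ is arbitrary,
\[
\sqrt{N/L}\,(\hat A-A)=\sqrt{\hat v}\,\mathcal N_N+o_P(1).
\]
All remainders are uniform over $\mathcal F$ for fixed $\eps$. A diagonal argument therefore allows $\eps_N\to0$.

\emph{Normalization.} We have $\E(\hat D-D)^2=O(1/N_0)=o(L/N)$. Also $\hat D|\hat s-s|\le|\hat A-s\hat D|$ and $|\hat s-s|\le3$, so
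\[
D|\hat s-s|\le|\hat A-A|+5|\hat D-D| .
\]
This proves the risk bound in (ii). If $D\ge D_0$, the projection is inactive with probability $1-o(1)$, and $D(\hat s-s)=\hat A-A+o_P(\sqrt{L/N})$. This proves (iii).

\emph{Bound on $\Gamma$.} For the first-order index, $\Gamma\le n$ because $\sigma_l\le1$. For the total index, condition on $U$. Let $a$ be the conditional mean of $g_l$, and let $p$ be the conditional probability that $|g_l-a|\le\delta$, where $\delta\le1$. Then
\[
\sigma_l^2\le1-p+p(|a|+\delta)^2-a^2\le1-p+3\delta .
\]
Since $p^2(1-p)\le4/27$, we get $\Gamma(\delta)\le n(\sqrt{4/27}+\sqrt{3\delta})$.

\section{Proof of Theorem \ref{thm}: lower bound}\label{app:low}
\emph{A family of drift distributions.} Fix $\eta\in(0,1/2)$. For $a>0$, let $H(a)$ be the square root of the projection of $1+2(\log a)/L$ onto $[\eta,1-\eta]$. Then $H$ is non-decreasing, and
\begin{equation}\label{slow}
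|\log H(a)-\log H(a')|\le|\log(a/a')|/(\eta L).
\end{equation}
On $I:=\{N^{-(1-\eta)/2}\le|y|\le N^{-\eta/2}\}$, define
\[
\pi_0(dy):=\frac{dy}{2L|y|H(|y|)}=\tfrac12H'(|y|)\,dy,\qquad \nu(dy):=\frac{dy}{Ly^2}.
\]
Put the remaining mass of the probability $\pi_0$ at $0$. Then $\pi_0([-a,a])\ge H(a)\ge\sqrt\eta$ for all $a>0$. For $|\theta|\le\theta_N:=L/\sqrt N$, set
\[
\pi_\theta:=\pi_0+\theta\dot\pi,\qquad \dot\pi:=\nu-\nu(I)\delta_0 .
\]
On $I$ we have $d\nu/d\pi_0=2H(|y|)/|y|$, and also $\theta_N\nu(I)=o(1)$. So for large $N$ the $\pi_\theta$ are symmetric probabilities, and $d\pi_\theta/d\pi_0=1+o(1)$ uniformly.

\emph{Information in one Brownian path.} We claim that, uniformly over stopping times $\rho$ that are finite under every $\PP_y$,
\begin{equation}\label{info}
\E_0\frac{\big(\int(\Lambda_y(\rho)-1)\,\nu(dy)\big)^2}{\int\Lambda_y(\rho)\,\pi_0(dy)}\le\frac{2\lambda+o(1)}L\,\bar\rho,\qquad
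\bar\rho:=\int\E_y\rho\;\pi_0(dy).
\end{equation}
First, the symmetry of $\pi_0$ and the bound $\cosh\ge1$ give
\begin{equation}\label{rho}
\bar\rho\ge\int_0^\infty\PP_0(\rho>t)\int e^{-y^2t/2}\pi_0(dy)\,dt
\ge e^{-1/(2L)}\int_0^\infty\PP_0(\rho>t)\,H\big((Lt)^{-1/2}\big)\,dt .
\end{equation}
Fix $\eps>0$ and take $K$ from Lemma \ref{lem}(ii). Let $W\ge\sqrt\eta$ be the denominator in \eqref{info}. Write the integral in the numerator as $T_1+T_2$, where $T_1:=\int_{y^2\rho>K^2}\Lambda_y(\rho)\,\nu(dy)$.

The Cauchy--Schwarz inequality and a change of measure give
\[
\E_0\frac{T_1^2}W\le\frac2L\int\PP_y(\rho>K^2/y^2)\,H(|y|)\,\frac{dy}{|y|^3}.
\]
Write $H(|y|)=\int\ind\{a\le|y|\}\,dH(a)$, where $dH$ has mass $\sqrt\eta$ at $0$. For $|y|\ge a$, the event $\{\rho>K^2/y^2\}$ is unchanged if $\rho$ is replaced by $\rho\wedge(2K^2/a^2)$. Applying Lemma \ref{lem}(ii) to these stopping times, we get
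\[
\E_0\frac{T_1^2}W\le\frac{2(\lambda+\eps)}L\int\E_0\Big[\rho\wedge\frac{2K^2}{a^2}\Big]dH(a)
=\frac{2(\lambda+\eps)}L\int_0^\infty\PP_0(\rho>t)\,H\big(K\sqrt{2/t}\big)\,dt .
\]
By \eqref{slow} and \eqref{rho}, this is at most $(2\lambda+2\eps+o(1))\bar\rho/L$.

For $T_2$, the symmetry of $\nu$ and the substitution $v=y\sqrt\rho$ give
\[
|T_2|\le\frac{\sqrt\rho}L\Big\{\int_{-K}^K\big|\cosh(vz_\rho)e^{-v^2/2}-1\big|\frac{dv}{v^2}+\frac2K\Big\}
=O\Big(\frac{\sqrt\rho}L\,e^{(K+1)|z_\rho|}\Big).
\]
The function $e^{2(K+1)|z|}$ is bounded by a multiple of $1+\omega(z)$. So \eqref{pot} yields $\E_0[T_2^2/W]=O(L^{-2})\E_0\rho=O(L^{-2})\bar\rho$. Now use $(T_1+T_2)^2\le(1+\eps)T_1^2+(1+1/\eps)T_2^2$. Since $\eps$ is arbitrary, \eqref{info} follows.

\emph{Random models.} It suffices to treat $n=1$, because repeating an output $n$ times multiplies $A$ and $D$ by $n$. Partition the ranges of $X$ and of $U$ into $N^2$ equiprobable cells each. Let $g$ be constant on products of cells, so that $g$ is a square table. The conditional distribution functions recover $U$ from $\mathbf X^w$ almost surely. Hence every such table comes from some $f\in\mathcal F$ for which one run reveals one entry.

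For the first-order index, let the rows be the cells of $X$ and put $p=1$. For the total index, let the rows be the cells of $U$ and put $p=1/3$. Draw independent drifts $y_i\sim\pi_\theta$, one for each row. Given the drifts, draw the entries independently. An entry of row $i$ equals $0$ with probability $1-p$, and $\pm1$ with probabilities $p(1\pm\tanh y_i)/2$.

In $L^2$, each row mean is within $1/N$ of $p\tanh y_i$, and the grand mean is within $1/N$ of $0$. Replace the means by these values in the definitions of $A$ and $D$, and average over the $N^2$ independent rows. This gives, in $L^2$,
\begin{equation}\label{AD}
D=p+O(1/N),\qquad A=\Psi(\theta)+O(1/N),\qquad \Psi(\theta):=\int\psi\,d\pi_\theta,
\end{equation}
where
\[
\psi(y)=|\tanh y|\quad\text{(first-order)},\qquad
\psi(y)=\tfrac13+\tfrac29|\tanh y|-\tfrac19\tanh^2y\quad\text{(total)}.
\]
The second function is the mean absolute deviation of an entry from its mean $\frac13\tanh y$. Since $\int|y|\,d\nu=1-2\eta$, the affine function $\Psi$ has slope $\Psi'=(\psi'(0+)+o(1))(1-2\eta)$. In both cases $\psi'(0+)^2/p=\gamma^2$.

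\emph{Information in an adaptive design.} Take any estimator with budget $N$, and ignore repeated queries of an entry. Given its random seed, it has finitely many possible transcripts. The probability of each is a product, over the rows, of positive affine functions of $\theta$. The score is therefore $\sum_i\varsigma_i$, where $\varsigma_i$ is the posterior mean of $(d\dot\pi/d\pi_\theta)(y_i)$.

As entries are revealed, these posterior means are martingales started at $0$, and only one of them moves at each step. So they are orthogonal, and the Fisher information is $\mathcal I(\theta)=\sum_i\E\varsigma_i^2$.

We can generate the successively revealed entries of row $i$ from one Brownian motion with drift $y_i$. An independent coin makes the entry $0$ with probability $1-p$. Otherwise we run the motion until it has moved by $\pm1$, and record the sign. This gives the correct law, and it takes mean time $p\tanh(y_i)/y_i\le p$ per entry. The total times $\rho_i$ thus satisfy $\sum_i\E\rho_i\le pN$.

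Condition on the seed, the coins and the other rows, all of which are independent of $y_i$ and its motion. Then $\rho_i$ is a finite stopping time, and the transcript is a function of the stopped path. By Jensen's inequality, the conditional mean of $\varsigma_i^2$ is at most the left side of \eqref{info} with $\rho=\rho_i$ and with $\pi_\theta$ in place of $\pi_0$. Since $d\pi_\theta/d\pi_0=1+o(1)$, averaging and summing over $i$ give
\[
\mathcal I(\theta)\le(2\lambda+o(1))\,pN/L\qquad\text{uniformly in }|\theta|\le\theta_N .
\]

\emph{Conclusion.} Give $\theta$ the prior density $\theta_N^{-1}\cos^2(\pi\theta/(2\theta_N))$ on $[-\theta_N,\theta_N]$. Its Fisher information is $\pi^2/\theta_N^2=o(N/L)$. The van Trees inequality \cite{gl} states that every estimator $\tilde\Psi$ has Bayes risk
\[
\E(\tilde\Psi-\Psi(\theta))^2\ge\frac{\Psi'^2}{\sup_\theta\mathcal I(\theta)+\pi^2/\theta_N^2}
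\ge\big(\gamma^2\varphi_1(1-2\eta)^2-o(1)\big)\frac LN .
\]
By \eqref{AD}, the same bound holds for estimating $A$. An estimator $\tilde s$ may be assumed to lie in $[0,2]$. Then \eqref{AD} gives $D(\tilde s-s)=p\tilde s-\Psi(\theta)+O(1/N)$ in $L^2$, so the bound also holds for $\E[D^2(\tilde s-s)^2]$. The supremum over $\mathcal F$ dominates the Bayes risk. Letting $\eta\downarrow0$ completes the proof of (i).

\section{Proof of Corollary \ref{cor}}\label{app:cor}
The feature map $\phi$ of $k$ is $1$-Lipschitz and satisfies $\phi(0)=0$. The numerator of $S^k$ is $\|\mathsf m\|^2$, where $\mathsf m:=\E\phi(\zeta)$.

Draw $m_0:=\lceil\sqrt{N_0}\rceil$ independent scenarios. At each one, estimate $\zeta$ by $\hat\zeta_i\in[-2,2]$, replacing every expectation in its definition by a mean of $m_0$ fresh runs. This takes $O(N_0)$ runs. Standard fourth-moment bounds for means show that $\hat{\mathsf m}:=m_0^{-1}\sum_i\phi(\hat\zeta_i)$ satisfies $\E\|\hat{\mathsf m}-\mathsf m\|^4=O(1/N_0)=o(L/N)$. Conditionally on this sample,
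\[
\|\mathsf m\|^2=2\,\E\psi(\zeta)-\|\hat{\mathsf m}\|^2+\|\hat{\mathsf m}-\mathsf m\|^2,\qquad
\psi(y):=\frac1{m_0}\sum_ik(\hat\zeta_i,y).
\]
The second term is known and the third is negligible.

The function $\psi$ is convex and $\|\hat{\mathsf m}\|$-Lipschitz. Hence $\psi(y)=a_0+a_1y+a_2\int|y-t|\,\varrho(dt)$ for a known probability $\varrho$ on $[-2,2]$ and known coefficients with $0\le a_2\le\|\hat{\mathsf m}\|$. Since $\E\zeta=0$, it remains to estimate $\E|\zeta-t|$ for an independent $t\sim\varrho$.

Add $t$ to the scenario, subtract it inside the braces in \eqref{obs}, and replace the scaling factor $4$ by $8$ throughout. The argument of Appendix \ref{app:up} applies uniformly in $\varrho$, with $\Gamma$ replaced by its upper bound $1$. It gives mean squared error at most $(\varphi_1+o(1))L/N$, together with the Gaussian approximation. The resulting estimate of $\|\mathsf m\|^2$ has mean squared error at most $(4\varphi_1\|\mathsf m\|^2+o(1))L/N$.

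Estimate $D_k^2$ by plain Monte Carlo from $O(N_0)$ fresh runs, centered at an empirical mean, and let $\hat D_k^2$ be the larger of this estimate and $D_0^2$. Since $k$ is Lipschitz, its mean squared error is $O(1/N_0)$. Let $\hat S$ be the ratio of the two independent estimates. As $\|\mathsf m\|^2=S^kD_k^2$, both claims follow, with $\hat v_k:=4a_2^2\hat v/\hat D_k^4$.

\end{document}
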